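# Optimal Confidence for Constant Time EXPected Similarity Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Schneider, Ertel and Palm showed that $t$ stochastic gradient steps estimate the kernel mean map of the EXPoSE anomaly detector with mean squared error at most $M^2/t$, whatever the size of the dataset. In this work we determine the smallest worst-case probability with which a model built from $t$ samples can miss the kernel mean by more than $\epsilon$. Let $D$ be the diameter of the feature set and $\alpha=2\epsilon/D$. As $\alpha\to0$ and $t\alpha^2\to\infty$, this probability is
$$(1+o(1))\,\Lambda(t\alpha^4)\,\frac{(1-\alpha^2)^{t/2}}{\sqrt{2\pi t\alpha^2}},$$
where $\Lambda$ is an explicit function with values in $[1,2]$. The formula holds for *every* bounded kernel, uniformly in the kernel and the dimension. The optimum is reached by appending one reweighted gradient step to the original algorithm. Without this step the failure probability is exponentially larger. We also give two bounds with explicit constants that hold for all $t$.

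## 1 Introduction

*EXPected Similarity Estimation* (EXPoSE) rates a query $y$ by the score
$$\eta(y)=\langle\phi(y),\mu[\mathbb P]\rangle,$$
where $\phi$ is the feature map of a kernel $k$ and $\mu[\mathbb P]$ is the kernel mean of the normal data. The main theorem of Schneider, Ertel and Palm [SEP15] concerns kernels bounded by $M^2$. It states that the stochastic gradient iterate $w_t$ satisfies
$$\mathbb E\|w_t-\mu[\mathbb P]\|^2\le M^2/t. \tag{1}$$
Its purpose is to fix in advance, independently of the dataset size, a number of iterations after which $\|w_t-\mu[\mathbb P]\|\le\epsilon$. All scores are then correct up to $M\epsilon$.

A sampling algorithm can reach this goal only with some probability. We ask how large that probability can be made, and whether $w_t$ is the best model to return. We find the optimal probability including its constant factor, and show that $w_t$ does not attain it.

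### 1.1 Contributions & Related Work

**Definition 1.** An *algorithm with $t$ iterations* is a measurable, possibly randomized rule that maps $t$ independent samples of $\mathbb P$ to a model $w$. It may depend on $k$, $t$ and $\epsilon$. Its *failure probability* is $\sup_{\mathbb P}\Pr(\|w-\mu[\mathbb P]\|>\epsilon)$. The infimum over all algorithms is denoted by $\delta_k^\star(t,\epsilon)$.

Our main result, Theorems 1 and 2, is the formula for $\delta_k^\star$ in the abstract together with an algorithm attaining it. It determines the optimal number of iterations up to an additive $o(D^2/\epsilon^2)$, however small the failure probability is.

The order $1/t$ in (1) cannot be improved [TSM17]. The standard confidence bound [TSM17, Prop. A.1] comes from the bounded differences inequality [McD89]. Using the diameter in that argument, and writing $z=\alpha\sqrt t\ge\sqrt2$, it reads
$$\Pr(\|w_t-\mu[\mathbb P]\|>\epsilon)\le e^{-(z-\sqrt2)^2/2}. \tag{2}$$
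For small $\alpha$ this gives the right leading term of the number of iterations. As a probability, however, it exceeds the optimum by a factor of order at least $z\exp(\sqrt2z+t\alpha^4/4)$.

Martingale and variance-aware inequalities [Pin94, WA22] also concern $w_t$. By Proposition 4, no analysis of $w_t$ can reach the optimum. Shrinkage has been used to lower the mean squared error [HL50, MSF+16]. Work on sub-Gaussian mean estimation and minimax quantiles [LM19, LV22, GHP24, MVS24] determines the error radius up to a constant or a factor $1+o(1)$, which fixes at most the leading term of $\log\delta^\star_k$. To our knowledge, the optimal error exponent at fixed $\epsilon$ was not known even for the Gaussian kernel.

We borrow several ideas. For a single coin, our shrinkage factor is the one given by the affine estimators of Juditsky and Nemirovski [JN09]. Exponential tilting with a normal approximation goes back to Cramér and to Bahadur and Ranga Rao [BR60]. Sharp lower bounds for parametric moderate deviations appear in [Erm12], and priors on a grid of spacing $2\epsilon$ in [ZM84]. The new elements are the reweighted step, a reduction from any Hilbert space to a coin that loses only a factor $1+o(1)$ in probability, and the constant $\Lambda$.

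## 2 Problem Description

Let $k$ be a kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $\mathcal H$, measurable feature map $\phi$ and $k(x,x)\le M^2$. We write $\mu=\mu[\mathbb P]=\int\phi\,d\mathbb P$.

**Definition 2.** The *diameter* of $k$ is $D=\sup_{x,x'}\|\phi(x)-\phi(x')\|$.

We assume $D>0$. Always $D\le2M$, and $D^2\le2M^2$ if $k\ge0$. The Gaussian, Laplace and Matérn kernels on $\mathbb R^d$ have $M=1$ and $D=\sqrt2$. Put
$$\alpha=\frac{2\epsilon}D,\qquad z=\alpha\sqrt t,\qquad\tau=t\alpha^4,\qquad\delta_0=\frac{(1-\alpha^2)^{t/2}}{z\sqrt{2\pi}}.$$

All limits are taken along an arbitrary sequence of problems $(k,t,\epsilon)$ with $\alpha\to0$ and $z\to\infty$. The kernel and its domain may change along the sequence. An $o(1)$ statement therefore holds uniformly over all kernels once $\alpha$ is small and $z$ is large. In particular, a fixed small $\alpha$ with $t\to\infty$ is covered. Note that $\delta_0=\exp(-(1+o(1))z^2/2)$.

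**Definition 3.** For $0<\tau<\infty$ let $b_\tau(q)=e^{-\tau q^2/2}$ and
$$\Lambda(\tau)=\sup\ 2\sum_{j\in\mathbb Z}b_\tau(\theta+2j+1)\,a_ja_{j+1}.$$
The supremum is over $\theta\in\mathbb R$ and finitely supported sequences $a_j\ge0$ with $\sum a_j^2=1$. Set $\Lambda(0)=2$ and $\Lambda(\infty)=1$.

**Proposition 1.** $\Lambda$ is continuous on $[0,\infty]$ and $1\le\Lambda(\tau)\le1+e^{-\tau/2}$. If $0<\tau<\infty$ and $\Lambda'>\Lambda(\tau)$, there is a bounded, continuous, odd function $\beta$ with
$$H_\tau(\beta):=\sup_{p\in\mathbb R}\Big[b_\tau(p+1)e^{\beta(p+1)}+b_\tau(p-1)e^{-\beta(p-1)}\Big]\le\Lambda'.$$

*Proof.* The choice $\theta=-1$, $a_0=a_1=2^{-1/2}$ gives $\Lambda\ge1$. From $2a_ja_{j+1}\le a_j^2+a_{j+1}^2$ we get $\Lambda(\tau)\le H_\tau(0)\le1+e^{-\tau/2}$. Sequences that are constant on a long interval show that $\Lambda(\tau)\to2$ as $\tau\to0$. Continuity on $(0,\infty)$ follows from $|\Lambda(\tau)-\Lambda(\tau')|\le2\sup|b_\tau-b_{\tau'}|$.

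Define $(JF)(p)=b_\tau(p+1)F(p+2)+b_\tau(p-1)F(p-2)$. On each grid $p+2\mathbb Z$ this is a symmetric tridiagonal matrix of norm at most $\Lambda(\tau)$. The value $(J^n1)(p)$ involves at most $2n+1$ grid points, so it is at most $\sqrt{2n+1}\,\Lambda(\tau)^n$. Hence $F=\sum_{n\ge0}(J/\Lambda')^n1$ converges uniformly. It is bounded, continuous, even and at least $1$, and $JF\le\Lambda'F$. Take $\beta(q)=\log F(q+1)-\log F(q-1)$. The bracket then equals $(JF)(p)/F(p)$. ∎

## 3 Stochastic Optimization

The recursion of [SEP15], indexed by the number of samples used, is
$$w_t=w_{t-1}-\tfrac1t\big(w_{t-1}-\phi(x_t)\big),\qquad w_0=0.$$
Thus $w_t=\frac1t\sum_{i\le t}\phi(x_i)$, and the projection onto the ball of radius $M$ is never active. We begin with an explicit bound for this unchanged iterate. Its form resembles the bound of [Agr20] for multinomial relative entropy.

**Proposition 2.** Let $Y=2t\|w_t-\mu\|^2/D^2$. For all $t\ge1$, $0<\theta<1$ and $x\ge1$,
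$$\mathbb Ee^{\theta Y}\le\frac1{1-\theta}\qquad\text{and}\qquad\Pr(Y\ge x)\le xe^{1-x}.$$

*Proof.* Let $s=D^2/2$, $0<\gamma<1/s$ and $v\in\mathcal H$. Let $\mathbb Q$ have density proportional to $\exp(\gamma\|v+\phi-\mu\|^2)$ with respect to $\mathbb P$, and put $r=\|\mu[\mathbb Q]-\mu\|$.

The variance of $\phi$ under $\mathbb Q$ is half the mean squared distance of two independent copies, so it is at most $s$. Moreover $r$ is at most $D$ times the total variation distance, so Pinsker's inequality gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge r^2/s$. With $1/\gamma'=1/\gamma-s$ we obtain
$$\begin{aligned}\log\mathbb Ee^{\gamma\|v+\phi-\mu\|^2}&=\gamma\,\mathbb E_{\mathbb Q}\|v+\phi-\mu\|^2-\mathrm{KL}(\mathbb Q\|\mathbb P)\\&\le\gamma s+\gamma(\|v\|+r)^2-r^2/s\\&\le\log(\gamma'/\gamma)+\gamma'\|v\|^2.\end{aligned}$$
The last line maximizes over $r$ and uses $\gamma s\le-\log(1-\gamma s)$.

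Integrate out $x_t,\dots,x_1$ in turn, starting from $1/\gamma=ts/\theta$. The factors $\gamma'/\gamma$ telescope to $1/(1-\theta)$. Markov's inequality with $\theta=1-1/x$ gives the tail bound. ∎

For nonnegative kernels, $\theta\to0$ recovers (1). The tail bound is strictly smaller than (2) for every $x=z^2/2>1$, since $\log x<2(\sqrt x-1)$.

### 3.1 A Reweighted Gradient Step

For a bounded random vector $X\in\mathcal H$ put
$$G[X]=\frac{\mathbb E\big[\|\mathbb EX-X\|^2(\mathbb EX-X)\big]}{2\,\mathbb E\|\mathbb EX-X\|^2},$$
with $G[X]=0$ if $X$ is constant. For nonconstant $X$ and an independent copy $X'$, integrating out $X'$ gives
$$\mathbb EX-G[X]=\frac{\mathbb E\big[\|X-X'\|^2X\big]}{\mathbb E\|X-X'\|^2}=\frac{\mathbb E\big[\|X-X'\|^2\,\frac{X+X'}2\big]}{\mathbb E\|X-X'\|^2}. \tag{3}$$
If $X$ takes two values, (3) is their midpoint, whatever their probabilities are. The next proposition shows that this property is stable.

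**Proposition 3.** Let $X=\xi u+V$ take values in a set of diameter at most $2$, where $u$ is a fixed unit vector, $|\xi|\le1$ and $V\perp u$. Put $m=\mathbb E\xi$ and $\Delta=\mathbb E(1-\xi^2)$, and assume $|m|\le1/2$. Then $\mathbb E\|V-\mathbb EV\|^2\le8\Delta$. Moreover, $G[X]=(m+e)u+G_\perp$ with $G_\perp\perp u$ and
$$|e|\le18\Delta,\qquad\|G_\perp\|\le18\Delta+6|m|\sqrt\Delta.$$

*Proof.* We may assume $\mathbb EV=0$, so that $\|V\|\le2$. The diameter bound gives
$$\|V-V'\|^2\le4-(\xi-\xi')^2\le4\big[(1-\xi)+(1+\xi')\big].$$
Multiply by $(1+\xi)(1-\xi')$ and take expectations. The right side becomes $8\Delta$. The left side becomes
$$2\,\mathbb E\big[(1-m\xi)\|V\|^2\big]+2\|\mathbb E\xi V\|^2\ge\mathbb E\|V\|^2,$$
which proves the first claim.

The point $c=\mathbb EX-G[X]$ lies in the closed convex hull of the values of $X$, and $e=-\langle c,u\rangle$. Hence $|e|\le1$ and $\|G_\perp\|\le2$, which settles the case $\Delta>1/4$.

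Otherwise the denominator in (3) is at least $2(1-\Delta-m^2)\ge1$. Since
$$\tfrac12(\xi-\xi')^2|\xi+\xi'|\le|\xi^2-\xi'^2|\le(1-\xi^2)+(1-\xi'^2),$$
we get $|e|\le2\Delta+\mathbb E\|V-V'\|^2\le18\Delta$. Finally,
$$\|X-\mathbb EX\|^2=(1+m^2)-(1-\xi^2)-2m\xi+\|V\|^2.$$
Multiply by $V$ and take expectations. The constant term vanishes, so $\|G_\perp\|\le2\Delta+2|m|\sqrt{8\Delta}+16\Delta$. ∎

Let $G_t$ be the value of $G$ at the empirical distribution of $\phi(x_1),\dots,\phi(x_t)$. It is half the average of the stochastic gradients at $w_t$, each weighted by its squared norm. For $0<\alpha<1$ put
$$\lambda=\operatorname{artanh}\alpha,\qquad\nu=\frac\alpha{1-\alpha^2},\qquad\kappa=1-\frac\lambda\nu=\tfrac23\alpha^2+O(\alpha^4).$$
These constants satisfy
$$\cosh\lambda+m\sinh\lambda=\sqrt{1-\alpha^2}\,\big(1+\nu(m+\alpha)\big). \tag{4}$$
Given a bounded, continuous, odd function $\beta$, let $B(v)=\beta(\|v\|)\,v/\|v\|$ and $B(0)=0$. Our model is
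$$\hat w_t=w_t-\kappa\,G_t+\frac{D^2}{4t\epsilon}\,B(G_t/\epsilon). \tag{5}$$

### 3.2 Two Classical Estimates

We use Bousquet's inequality [Bou02] in the following form. Let $Y_1,\dots,Y_n\in\mathcal H$ be i.i.d. and centered with $\|Y_i\|\le2$. Suppose their covariance operator has norm at most $\sigma^2$, and let $Z=\|\sum Y_i\|$. Then for $r>0$
$$\Pr(Z\ge\mathbb EZ+r)\le\exp\Big(-\frac{r^2}{2n\sigma^2+8\,\mathbb EZ+4r/3}\Big). \tag{6}$$

Next let $S$ be a constant plus a sum of $n$ i.i.d. real variables, each with variance $(1+o(1))\alpha^2$ and range of length $O(\alpha)$. By the Berry–Esseen theorem [Fel71, XVI.5], the distribution function of $S$ is uniformly within $O(n^{-1/2})$ of the normal one with the same mean and variance. Replacing $S$ by this normal variable therefore changes $\mathbb Eg(S)$ by $O(n^{-1/2})$ times the total variation of $g$.

Bounding the normal density by its maximum and using $\alpha\to0$, we get, uniformly in $N\in\mathbb R$,
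$$\mathbb E\big[e^{-S}1\{S\ge-N\}\big]\le(1+o(1))\frac{e^N}{\alpha\sqrt{2\pi n}}. \tag{7}$$
If $n=t$ and $\mathbb ES=O(1)$, dominated convergence gives, for every fixed integrable $g$ of bounded variation,
$$\mathbb Eg(S)=\frac{\int g+o(1)}{z\sqrt{2\pi}}. \tag{8}$$

## 4 Optimal Stochastic Optimization of EXPoSE

The first main theorem bounds the failure probability of (5). The second shows that no algorithm does better.

**Theorem 1.** Suppose that $\tau\to\tau_0\in[0,\infty]$.

(a) For $\beta=0$, the failure probability of $\hat w_t$ is at most $(1+e^{-\tau_0/2}+o(1))\,\delta_0$.

(b) If $0<\tau_0<\infty$ and $\beta$ is a fixed bounded, continuous, odd function, it is at most $(H_{\tau_0}(\beta)+o(1))\,\delta_0$.

*Proof.* The rule (5) commutes with translations of $\mathcal H$ and with a common rescaling of $\phi$ and $\epsilon$. We may thus assume $D=2$ and $\epsilon=\alpha$. Choose any distribution $\mathbb P$ for each problem in the sequence. It suffices to prove the bound along a subsequence.

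Let $\sigma^2\le1$ be the largest eigenvalue of the covariance operator of $\phi$, with unit eigenvector $u$. We may assume that $\sigma^2$ converges.

*Step 1: the case $\lim\sigma^2<1$.* We have $\|\hat w_t-w_t\|=O(\alpha^2+\alpha/z^2)=o(\alpha)$. Also $Z=t\|w_t-\mu\|$ satisfies $\mathbb EZ\le\sqrt{2t}=o(t\alpha)$. By (6) with $r=(1-o(1))t\alpha$, the probability of failure is at most
$$\exp\Big(-\frac{(1-o(1))z^2}{2\sigma^2+o(1)}\Big)=o(\delta_0).$$

*Step 2: reduction to a scalar sum.* From now on $\sigma^2\to1$. Translate so that $\phi(x_i)=\xi_iu+V_i$ with $|\xi_i|\le1$, $V_i\perp u$ and $\mathbb EV_i=0$. In the notation of Proposition 3, $\mu=mu$ and $\sigma^2=1-\Delta-m^2$. Hence
$$m\to0,\qquad\Delta\to0,\qquad\mathbb E\|V\|^2\le8\Delta,\qquad\mathbb E\xi V=0.$$
The last identity holds because $u$ is an eigenvector. Put $p=m/\alpha$.

Let $\bar\xi,\bar V,\bar\Delta$ be the sample averages of $\xi_i$, $V_i$ and $1-\xi_i^2$. By Hoeffding's inequality, $\Pr(|\bar\xi|>1/2)\le2e^{-t/32}=o(\delta_0)$, so we discard this event. Proposition 3 then applies to the empirical distribution. It gives $G_t=(\bar\xi+e)u+G_\perp$ with
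$$|e|\le18\bar\Delta,\qquad\|G_\perp\|\le18\bar\Delta+6|\bar\xi|\sqrt{\bar\Delta}. \tag{9}$$
Write $B_u=\langle B(G_t/\alpha),u\rangle$. The components of $\hat w_t-\mu$ parallel and orthogonal to $u$ satisfy
$$E_\parallel=(1-\kappa)\bar\xi-m-\kappa e+\frac{B_u}{t\alpha},\qquad\|E_\perp\|^2\le3\|\bar V\|^2+O(\alpha^4)\bar\Delta+O\big((t\alpha)^{-2}\big).$$

Failure implies $|E_\parallel|\ge\alpha-\min\{\|E_\perp\|^2,\alpha^2\}/\alpha$. Let $\mathcal F_+$ be the event of failure with $E_\parallel\ge0$. The other side is treated by replacing $u$ with $-u$, which turns $p$ into $-p$.

Multiply the last inequality by $t\nu$. Since $\nu(1-\kappa)=\lambda$ and $18\kappa\nu=(12+o(1))\alpha^3$, on $\mathcal F_+$ we have
$$L+B_u+\min\{4t\|\bar V\|^2,2z^2\}+o(1)\ge0. \tag{10}$$
Here the $o(1)$ is deterministic, and
$$L=\sum_{i\le t}L_i,\qquad L_i=\lambda\xi_i+13\alpha^3(1-\xi_i^2)-h,\qquad h=\nu(m+\alpha).$$

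*Step 3: change of measure.* The function $g(\xi)=\exp(\lambda\xi+13\alpha^3(1-\xi^2))$ has $g''=(1+o(1))\alpha^2$ uniformly on $[-1,1]$. Comparison with its chord gives
$$g(\xi)\le\cosh\lambda+\xi\sinh\lambda-\tfrac13\alpha^2(1-\xi^2).$$
By (4), $\mathbb Ee^{L_1}\le\sqrt{1-\alpha^2}\,(1+h)\,e^{-h-\alpha^2\Delta/4}$. As $h\to0$ and $th^2=(1+o(1))\tau(p+1)^2$,
$$\mathbb Ee^L\le(1-\alpha^2)^{t/2}\exp\Big(-(1+o(1))\frac{\tau(p+1)^2}2-\frac{z^2\Delta}4\Big). \tag{11}$$
Let $\mathbb Q$ be the product measure with density $e^L/\mathbb Ee^L$, so that
$$\Pr(\mathcal F_+)=\mathbb Ee^L\cdot\mathbb E_{\mathbb Q}\big[e^{-L}1_{\mathcal F_+}\big].$$
Each one-sample density is $1+O(\alpha)$. Thus $L_i$ has variance $(1+o(1))\alpha^2$ under $\mathbb Q$, and (7) applies.

*Step 4: the orthogonal component.* Since $g(\xi)=1+\lambda\xi+O(\alpha^2)$ and $\mathbb EV=\mathbb E\xi V=0$, the vector $v=\mathbb E_{\mathbb Q}V$ has norm $O(\alpha^2\sqrt\Delta)$.

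Split the sample into two halves whose sizes differ by at most one. Let $U_j$ be the sum of $V_i-v$ over half $j$, and put $R_j=\min\{32\|U_j\|^2/t,\,2z^2\}$. Because $8t\|v\|^2=O(\alpha^2z^2\Delta)$, eventually
$$\min\{4t\|\bar V\|^2,2z^2\}\le\frac{z^2\Delta}{20}+\max\{R_1,R_2\}. \tag{12}$$

Fix $\zeta>0$. We have $\mathbb E_{\mathbb Q}\|V-v\|^2=O(\Delta)=o(1)$, and so $\mathbb E_{\mathbb Q}\|U_j\|=o(\sqrt t)$. For $\zeta\le s\le2z^2$ apply (6) with $r=\sqrt{st}/8=O(\alpha t)$. The denominator in (6) is $o(t)$ uniformly in $s$. Hence, for some $K\to\infty$,
$$\mathbb Q(R_j\ge s)\le e^{-Ks}\qquad\text{for all }s\ge\zeta. \tag{13}$$

Now let $\mathcal B_j\supseteq\{R_j>\zeta\}$ be any event determined by half $j$ with $\mathbb Q(\mathcal B_j)\to0$. Let $\bar\beta$ be a constant such that $B_u\le\bar\beta$ outside $\mathcal B_1\cup\mathcal B_2$. We bound $\mathbb E_{\mathbb Q}[e^{-L}1_{\mathcal F_+}]$ using (10) and (12).

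- Outside $\mathcal B_1\cup\mathcal B_2$, estimate (7) gives a contribution of at most $(1+o(1))\,e^{\bar\beta+\zeta+z^2\Delta/20}/(z\sqrt{2\pi})$.
- On $\mathcal B_1\cup\mathcal B_2$ there is a $j$ such that $\mathcal B_j$ occurs and $\max\{R_1,R_2\}\le R_j+\zeta$. For each $j$, condition on half $j$ and apply (7) to the other half. As $B_u$ is bounded, the contribution is at most $O(1/z)\,e^{z^2\Delta/20}\,\mathbb E_{\mathbb Q}[e^{R_j}1_{\mathcal B_j}]$. The last expectation tends to $0$ by (13).

Together with (11), this proves
$$\frac{\Pr(\mathcal F_+)}{\delta_0}\le\big(e^{\bar\beta+\zeta}+o(1)\big)\exp\Big(-(1+o(1))\frac{\tau(p+1)^2}2-\frac{z^2\Delta}5\Big). \tag{14}$$

*Step 5: conclusion.* First take $\mathcal B_j=\{R_j>\zeta\}$ and $\bar\beta=\sup|\beta|$. For $\beta=0$, add (14) for $p$ and for $-p$. One of $|p+1|$ and $|p-1|$ is at least $1$, so letting $\zeta\to0$ proves (a).

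In case (b), the same choice gives a total of $o(\delta_0)$ if $|p|\to\infty$ or $z^2\Delta\to\infty$. We may therefore assume that $p\to p_0\in\mathbb R$ and $z^2\Delta=O(1)$. Since $z^2\alpha^2\to\tau_0>0$, we have $\Delta=O(\alpha^2)$. Consequently
$$\mathbb E_{\mathbb Q}\xi=m+\lambda\sigma^2+O(\alpha^2)=(p_0+1+o(1))\alpha,\qquad\mathbb E_{\mathbb Q}(1-\xi^2)=O(\alpha^2).$$

Enlarge $\mathcal B_j$ by two events: the average of $\xi_i$ over half $j$ differs from $(p_0+1)\alpha$ by more than $\zeta\alpha$, or the average of $1-\xi_i^2$ over half $j$ exceeds $\zeta\alpha$. Their $\mathbb Q$-probabilities tend to $0$ by the inequalities of Chebyshev and Markov.

Outside $\mathcal B_1\cup\mathcal B_2$, (9) eventually gives $\|G_t/\alpha-(p_0+1)u\|\le38\zeta$. Because $\beta$ is continuous and odd, we may take $\bar\beta=\beta(p_0+1)+\omega(\zeta)$, where $\omega$ depends only on $\beta$ and $p_0$ and tends to $0$ with $\zeta$. Thus (14) yields
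$$\limsup\ \Pr(\mathcal F_+)/\delta_0\le b_{\tau_0}(p_0+1)\,e^{\beta(p_0+1)}.$$
The other side contributes at most $b_{\tau_0}(p_0-1)\,e^{-\beta(p_0-1)}$. The sum is at most $H_{\tau_0}(\beta)$. ∎

**Theorem 2.** Uniformly over all bounded kernels, as $\alpha\to0$ and $t\alpha^2\to\infty$,
$$\delta_k^\star(t,\epsilon)=(1+o(1))\,\Lambda(t\alpha^4)\,\frac{(1-\alpha^2)^{t/2}}{\sqrt{2\pi t\alpha^2}}.$$

*Proof.* We may assume $\tau\to\tau_0\in[0,\infty]$. The upper bound follows from Theorem 1(a) if $\tau_0\in\{0,\infty\}$, and from Theorem 1(b) and Proposition 1 otherwise.

For the lower bound, fix $\theta$ and $(a_j)$ as in Definition 3. If $\tau_0=\infty$, take $\theta=-1$ and $a_0=a_1=2^{-1/2}$. Let $\alpha'$ be slightly larger than $\alpha$. Choose points $x_\pm$ whose features are more than $2\epsilon/\alpha'$ apart, and give them the probabilities $(1\pm m)/2$. Projecting a model onto the line through these two features gives an estimate $\hat m$, with $|\hat m-m|<\alpha'$ unless the algorithm fails.

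Let $P_j$ be the law of the sample for $m_j=(\theta+2j)\alpha'$, and let $A_j=\{\hat m\ge m_j+\alpha'\}$. Under $P_j$ the events $A_j$ and $A_{j-1}^c$ are disjoint, and both imply failure. The failure probability of any algorithm is therefore at least
$$\sum_ja_j^2\big[P_j(A_j)+P_j(A_{j-1}^c)\big]\ge\sum_j\sum_{\mathbf x\in\{x_\pm\}^t}\min\big\{a_j^2P_j(\mathbf x),\,a_{j+1}^2P_{j+1}(\mathbf x)\big\}. \tag{15}$$
The right side is continuous in $\alpha'$, so the bound also holds with $\alpha'=\alpha$.

Fix $j$ with $a_ja_{j+1}>0$, and put $q=\theta+2j+1$ and $s_\pm=1\pm q\alpha$. The inner sum in (15) equals
$$a_ja_{j+1}\,\rho^t\,\mathbb Ee^{-|S|},\qquad\rho=\tfrac12\Big(\sqrt{s_+^2-\alpha^2}+\sqrt{s_-^2-\alpha^2}\Big).$$
Here $S$ is $\log(a_{j+1}/a_j)$ plus a sum of $t$ independent variables, each taking the values $\pm\operatorname{artanh}(\alpha/s_\pm)$ with probabilities $\sqrt{s_\pm^2-\alpha^2}/(2\rho)$. Taylor expansion for $s$ near $1$ gives
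$$\sqrt{s^2-\alpha^2}=s-\frac{\alpha^2}{2s}-\frac{\alpha^4}{8s^3}+O(\alpha^6),\qquad\sqrt{s^2-\alpha^2}\,\operatorname{artanh}\frac\alpha s=\alpha-\frac{\alpha^3}{6s^2}+O(\alpha^5).$$
Hence $\rho=\sqrt{1-\alpha^2}\exp(-q^2\alpha^4/2+O(\alpha^6))$, and each summand of $S$ has mean $O(\alpha^4)$ and variance $(1+o(1))\alpha^2$. For $q=0$, which is the only case needed when $\tau_0=\infty$, the mean is exactly $0$ and $\rho=\sqrt{1-\alpha^2}$.

In all cases $\mathbb ES=O(1)$, and (8) shows that the inner sum equals
$$(1+o(1))\cdot2\,b_\tau(q)\,a_ja_{j+1}\,\delta_0.$$
Summing over $j$ and optimizing over $\theta$ and $(a_j)$ gives $\liminf\delta^\star_k/\delta_0\ge\Lambda(\tau_0)$. ∎

Algorithm 1 lists the procedure for $\beta=0$. It is asymptotically optimal when $\tau\to0$ or $\tau\to\infty$, and within a factor $2+o(1)$ in between. The function $\beta$ from Proposition 1 closes the remaining gap.

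> **Algorithm 1: EXPoSE with a reweighted final step**
>
> **Require:** the number of iterations $t$, the diameter $D$, an accuracy $\epsilon<D/2$
>
> 1. Set $w\gets0$.
> 2. For $i=1,\dots,t$: sample $x_i$ from $\mathbb P$ and set $w\gets w-\frac1i(w-\phi(x_i))$.
> 3. Set $g_i\gets w-\phi(x_i)$ for all $i$.
> 4. Set $G\gets\sum_i\|g_i\|^2g_i\big/\big(2\sum_i\|g_i\|^2\big)$, with $G=0$ if all $g_i$ vanish.
> 5. **Return** $w-\kappa G$.

The output is a convex combination of the same $t$ features. The last step needs $O(t^2)$ kernel evaluations, or one further pass over the sample if features are explicit. Its cost does not depend on the dataset size.

### 4.1 Convergence of EXPoSE

**Corollary 1.** Let $\ell=\log(1/\delta)$. As $\alpha\to0$ and $\delta\to0$, the least $t$ with $\delta_k^\star(t,\epsilon)\le\delta$ is
$$t^\star=\frac{2\ell-\log(4\pi\ell)+2\log\Lambda(2\ell\alpha^2)+o(1)}{-\log(1-\alpha^2)}.$$

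*Proof.* Replace $o(1)$ by a constant $c\ne0$ and round the result to an integer $t$. Then $t\alpha^2\sim2\ell$. Theorem 2 and the continuity of $\Lambda$ on $[0,\infty]$ give $\delta_k^\star(t,\epsilon)/\delta\to e^{-c/2}$. Since $\delta_k^\star$ is nonincreasing in $t$ and $c$ is arbitrary, the claim follows. ∎

In comparison, (2) asks for $(2\ell+4\sqrt\ell+2)/\alpha^2$ iterations. The next statement shows that the final step cannot be omitted.

**Proposition 4.** For every bounded kernel, the failure probability of $w_t$ is at least $(1+o(1))\,e^{(2/9+o(1))t\alpha^4}\delta_0$.

*Proof.* Use two points with feature distance tending to $D$, and signs $\xi_i=\pm1$ of mean $m=-\alpha/3$. The failure probability is at least $\Pr(\bar\xi>m+\alpha)$. Changing to signs of mean $m+\alpha$ writes this as $e^{-tI}\,\mathbb E[e^{-S}1\{S>0\}]$, where $S$ is the centered log-likelihood ratio and
$$I=\int_m^{m+\alpha}\frac{m+\alpha-s}{1-s^2}\,ds=\frac{\alpha^2}2+\frac{\alpha^4}{36}+O(\alpha^6).$$
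Now apply (8) and compare with $-\frac12\log(1-\alpha^2)=\frac{\alpha^2}2+\frac{\alpha^4}4+O(\alpha^6)$. ∎

Theorem 2 also holds for algorithms that adaptively inspect $t$ entries of a dataset of arbitrary size $n$ and must approximate its kernel mean. For the upper bound, sample with replacement. For the lower bound, run the algorithm on an i.i.d. dataset. It sees at most $t$ independent samples, and the dataset mean has mean squared distance at most $M^2/n$ from $\mu$. Letting $n\to\infty$, its worst-case failure probability is at least $\delta_k^\star(t,\epsilon')$ for every $\epsilon'>\epsilon$.

### 4.2 Regularization

If only the bound $M$ is used, plain shrinkage gives a fully explicit guarantee. In this subsection set $\alpha=\epsilon/M\in(0,1)$, and define $\lambda,\nu,\kappa$ as before. The vector $(1-\kappa)w_t$ is the stochastic gradient iterate for the regularized objective $\frac1{2(1-\kappa)}\|w\|^2-\langle\phi(X),w\rangle$ with step sizes $(1-\kappa)/t$. The proof below uses the hyperbolic cosine potential of [KS91, Pin94].

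**Proposition 5.** For all $t\ge1$ and $0<\epsilon<M$,
$$\Pr\big(\|(1-\kappa)w_t-\mu\|\ge\epsilon\big)\le2\,(1-\epsilon^2/M^2)^{t/2}.$$

*Proof.* Assume $M=1$. Fix $v\in\mathcal H$ and write $v-\nu\mu=ru$ with $r\ge0$ and $\|u\|=1$. Put $\xi=\langle\phi,u\rangle$ and $m=\mathbb E\xi$. Then
$$\|v+\lambda\phi-\nu\mu\|^2\le\tfrac{1+\xi}2(r+\lambda)^2+\tfrac{1-\xi}2(r-\lambda)^2.$$
The function $\cosh\sqrt{\,\cdot\,}$ is convex and increasing. With $K=\sqrt{1-\alpha^2}\,e^{\nu\alpha}$, identity (4) and $1+x\le e^x$ give
$$\begin{aligned}\mathbb E\cosh\|v+\lambda\phi-\nu\mu\|&\le\tfrac12e^r(\cosh\lambda+m\sinh\lambda)+\tfrac12e^{-r}(\cosh\lambda-m\sinh\lambda)\\&\le K\cosh(r+\nu m)\le K\cosh\|v\|.\end{aligned}$$
The last inequality holds because $r+\nu m=\langle v,u\rangle$. Iterating, $\mathbb E\cosh(t\nu\|(1-\kappa)w_t-\mu\|)\le K^t$. Markov's inequality completes the proof. ∎

For kernels with $D=2M$, such as the linear kernel on a ball, this is the exponent of Theorem 2.

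## 5 Discussion

Consider the Gaussian kernel with $\delta=0.01$. The bound of [TSM17] requires about $16.3/\epsilon^2$ iterations and its refinement (2) about $9.9/\epsilon^2$. Proposition 2 shows that $7.7/\epsilon^2$ suffice. For small $\epsilon$, Corollary 1 without its $o(1)$ term evaluates to about $3.3/\epsilon^2$. This last figure is only an illustration, since we have not made the error term explicit.

Some restriction on $\alpha$ is necessary in Theorem 2. For the Gaussian kernel, take three distant points and mix each point mass with weight $0.1$ of the uniform distribution on the three. The three kernel means fit in no ball of radius $D/2$, while the three sample laws share mass $0.1^t$. Hence $\delta_k^\star\ge0.1^t/3$ for all $\alpha\le1$. For $\alpha$ close to $1$ this decays more slowly than $(1-\alpha^2)^{t/2}$.

## 6 Conclusion

We strengthened the mean square guarantee for constant time EXPoSE to a confidence guarantee with optimal exponent, polynomial factor and leading constant. At high accuracy and confidence, the diameter of the feature set is the only property of the kernel that matters. Estimating a kernel mean is then asymptotically exactly as hard as estimating the bias of a coin. One additional gradient step attains this limit, and the running time remains independent of the dataset size.
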